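\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assump}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cip}{\xrightarrow{p}}
\newcommand{\al}[1]{\tilde\alpha_n^{(#1)}}
\newcommand{\be}[1]{\tilde\beta_n^{(#1)}}
\newcommand{\bs}[1]{\tilde\beta_n^{\ast(#1)}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}

\begin{document}
\title{A Sharp Heteroscedasticity Threshold for the Adaptive Ridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much log-linear heteroscedasticity the adaptive ridge (AR) scheme can absorb under independent Gaussian designs. The standard deviation of the log-variances has a sharp threshold at $\sqrt{2\log n}+\sqrt{\log\log n+2+\log(4/\pi)}$. Below it, the iterates become as accurate as least squares with the true weights, and this takes one, two, or up to $\log^\ast n+O(1)$ iterations as the threshold is approached. Above it, the mean estimates diverge while the variance estimates report homoscedastic noise. The failure disappears if the initial ridge estimator is replaced by an arbitrary fixed vector with non-zero entries.
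\end{abstract}
\maketitle

\section{Introduction}
We study the regression model with log-linear variances
\begin{equation}\label{model}
Y_i=X_i^T\alpha_0+e^{\frac12Z_i^T\beta_0}\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $X_i\in\mathbb R^p$ and $Z_i\in\mathbb R^q$. Harvey (1976) \cite{Harvey} analysed the estimator of $\beta_0$ obtained by regressing log squared residuals on $Z_i$. Ho and Masuda (2024) \cite{HM} alternate this regression with weighted least squares and equip both steps with the adaptive ridge (AR) penalty of Frommlet and Nuel (2016) \cite{FN}; see also Dai et al.\ (2018) \cite{Dai}.

The theory in \cite{HM} concerns bounded covariates and a fixed $\beta_0$. In that setting one reweighting is enough: if $\alpha_0$ has no zero entries, all iterated estimators of $\alpha_0$ have the same limit law. The simulations in \cite{HM} behave differently, with errors still falling severalfold after the second iteration. They use Gaussian covariates, and the standard deviation $s_n$ of the log-variance $Z_i^T\beta_0$ is close to $\sqrt{2\log n}$. This suggests a question. How strong can the heteroscedasticity be before iterating stops working, and how many iterations are needed up to that point?

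Carroll, Wu and Ruppert (1988) \cite{CWR} studied the number of reweighting cycles through second-order expansions in a fixed model. Jiang, Luan and Wang (2007) \cite{JLW} proved convergence and efficiency of a related iteration for longitudinal data. For \eqref{model}, Sharpnack and Kolar (2014) \cite{SK} obtained oracle properties of a one-cycle pseudo-likelihood method when the variances and their reciprocals are $n^{o(1)}$. Baby et al.\ (2023) \cite{Baby} showed that alternating mean and variance updates on fresh samples is nearly minimax for a quadratic variance function. In our regime the variances range over powers of $n$, the data are reused, and the initial estimator may be inconsistent. We know of no earlier analysis of this regime.

We locate the threshold for $s_n$ to within $o((\log\log n)^{-1/2})$ and count the iterations needed below it. Above it, very strong heteroscedasticity is mistaken for none at all. The penalties may be zero, so the results also cover the classical iterated form of Harvey's method. The sums of weights that appear are partition functions of Derrida's random energy model \cite{Derrida}, whose transition at $\sqrt{2\log n}$ is well known; see also \cite{BBM}. The second term of our threshold comes from the iteration.

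Section \ref{sec2} recalls the estimators. Section \ref{sec3} gives the assumptions, the threshold (Theorem \ref{thm1}), the iteration counts (Theorem \ref{thm2}) and a remedy (Theorem \ref{thm3}). Section \ref{sec4} contains concluding remarks, and the proofs are in the Appendices.

\section{The Adaptive Ridge Estimators}\label{sec2}
We write $\|\cdot\|$ for the Euclidean and spectral norms. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The number of times the logarithm must be applied to $n$ to reach a value at most $1$ is $\log^\ast n$.

Let $X$ and $Z$ be the design matrices, $Z^\ast=(Z,\mathbf 1_n)$ and $D_n(\beta)=\diag(e^{Z_i^T\beta/2})$. For a vector $v$ put $T(v)=\diag(v_j^{-2})$. Let $L_n(\alpha)\in\mathbb R^n$ have entries
\[
\log\max\{(Y_i-X_i^T\alpha)^2,\delta_n\}.
\]
Given diagonal tuning matrices $\Psi_n,\Omega_n^\ast,\Lambda_n,\Gamma_n^\ast\succeq0$, the scheme starts from
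\[
\al0=(X^TX+\Psi_n)^{-1}X^TY,\qquad \bs0=(Z^{\ast T}Z^\ast+\Omega^\ast_n)^{-1}Z^{\ast T}L_n(\al0),
\]
and continues for $k\ge0$ with
\begin{align}
\al{k+1}&=\big(X^TD_n^{-2}(\be k)X+\Lambda_nT(\al k)\big)^{-1}X^TD_n^{-2}(\be k)Y,\label{upa}\\
\bs{k+1}&=\big(Z^{\ast T}Z^\ast+\Gamma^\ast_nT(\bs k)\big)^{-1}Z^{\ast T}L_n(\al{k+1}).\label{upb}
\end{align}
Here $\be k$ consists of the first $q$ entries of $\bs k$. As in \cite[Section 2]{HM}, division by zero is avoided by writing
\begin{equation}\label{Aform}
(Q+\Lambda T(v))^{-1}=A(AQA+\Lambda)^{-1}A,
\end{equation}
where $A$ is diagonal with $A_{jj}=v_j$ if $\Lambda_{jj}>0$ and $A_{jj}=1$ otherwise.

All results hold for both of the following versions, each with its own horizon $K_n$.
\begin{itemize}
\item The \emph{exact} scheme of \cite{HM} has $\delta_n=0$, and we take $K_n=\log n/(\log\log n)^2$.
\item The \emph{floored} scheme has $\delta_n=\exp(-n^{1/8})$, and we take $K_n=\infty$.
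\end{itemize}
Flooring small residuals is a common safeguard; see Romano and Wolf (2017) \cite{RW}.

\section{Main results}\label{sec3}
\subsection{Assumptions}
\begin{assump}\label{A1}
The dimensions $p\ge2$ and $q\ge1$ are fixed. The variables $X_i\sim N(0,\Sigma^X)$, $Z_i\sim N(0,\Sigma^Z)$ and $\epsilon_i$ are all independent, and $\Sigma^X,\Sigma^Z\succ0$.
\end{assump}
\begin{assump}\label{A2}
The $\epsilon_i$ have a common bounded density with mean $0$ and variance $1$.
\end{assump}
\begin{assump}\label{A3}
The vector $\alpha_0$ is fixed, and $\beta_0=s_nb$ for a fixed $b$ with $b^T\Sigma^Zb=1$. The ratio $s_n/\sqrt{\log n}$ stays in a compact subset of $(0,\infty)$.
\end{assump}
\begin{assump}\label{A4}
The tuning matrices are non-random and $\|\Psi_n\|+\|\Omega_n^\ast\|=O(\sqrt n)$. For some $\nu\in(0,1/8)$, each diagonal entry of $\Lambda_n$ and $\Gamma_n^\ast$ is zero or lies in $[n^{-1},n^{1/2-4\nu}]$.
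\end{assump}

These assumptions are in force throughout. They cover the designs and the tuning rates simulated in \cite{HM}, and both $\alpha_0$ and $b$ may be sparse. We impose no condition on the residuals of the iterates, such as \cite[Assumption 3.4]{HM}. The lower bound that we need for them is proved in Lemma \ref{floor}.

\subsection{The threshold}
Our benchmark is the infeasible estimator that uses the true weights,
\[
\hat\alpha_n=J_n^{-1}X^TD_n^{-2}(\beta_0)Y,\qquad J_n=X^TD_n^{-2}(\beta_0)X.
\]
It satisfies $\E\|J_n^{1/2}(\hat\alpha_n-\alpha_0)\|^2=p$. We call the scheme \emph{efficient from step $k_n$} if, uniformly in $k_n\le k\le K_n$,
\[
\|\be{k-1}-\beta_0\|=o_p(1),\qquad \|J_n^{1/2}(\al k-\alpha_0)\|\le\|J_n^{1/2}(\hat\alpha_n-\alpha_0)\|+o_p(1).
\]
We call it \emph{trapped up to step $k_n$} if
\[
\sup_{0\le k\le k_n}\|\be k\|\cip0\qquad\text{and}\qquad\inf_{0\le k\le k_n}\|\al k-\alpha_0\|\cip\infty .
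\]
A trapped scheme thus estimates $\beta_0$ by nearly zero, although $\|\beta_0\|\to\infty$. Put
\[
\bar s_n(x)=\sqrt{2\log n}+\sqrt{\log\log n+x},\qquad x_c=2+\log(4/\pi).
\]

\begin{thm}\label{thm1}
\begin{enumerate}
\item[(a)] If $s_n\le\bar s_n(x)$ for some fixed $x<x_c$, then the scheme is efficient from step $\log^\ast n+C$, for a constant $C$.
\item[(b)] If $s_n\ge\bar s_n(x)$ for some fixed $x>x_c$, then the scheme is trapped up to step $K_n$. In particular, the floored scheme is trapped forever.
\end{enumerate}
\end{thm}

\subsection{The number of iterations}
Let $\vartheta_n=(s_n-\sqrt{2\log n})/\sqrt{\log\log n}$.

\begin{thm}\label{thm2}
\begin{enumerate}
\item[(a)] If $\limsup\vartheta_n<-1$, the scheme is efficient from step $1$.
\item[(b)] If $\limsup\vartheta_n<1$, it is efficient from step $2$. If also $\liminf\vartheta_n>-1$, the second step is necessary: $\|J_n^{1/2}(\al1-\alpha_0)\|\cip\infty$.
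\item[(c)] If $s_n\ge\bar s_n(x)$ for some fixed $x\in\mathbb R$, the scheme is trapped up to step $\log^\ast n-C$, for a constant $C$.
\end{enumerate}
\end{thm}

For $s_n=\bar s_n(x)$ with $x<x_c$, therefore, $\log^\ast n+O(1)$ iterations are necessary and sufficient. Every fixed number of iterations gives a divergent estimator, yet iterating further gives an efficient one.

\begin{rem}
The mechanism is as follows. Write $G_i=Z_i^Tb$, and write the squared error of the current mean estimate as $e^{s_n\tau}$. That error dominates the residuals with $G_i<\tau$, so the log squared residuals resemble $s_n\max(G_i,\tau)$. Their regression on $Z_i$ returns about $\bar\Phi(\tau)\beta_0$. These attenuated weights lower $\tau$ a little, which in turn improves the weights. At $s_n=\bar s_n(x)$, the rescaled variance estimate approximately obeys
\[
y_{k+1}=\kappa e^{y_k},\qquad y_{-1}=0,\qquad \kappa=2e^{-x/2}/\sqrt\pi .
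\]
This is Euler's iterated exponential. It stays bounded exactly when $\kappa\le1/e$, that is, when $x\ge x_c$.
\end{rem}

\subsection{Changing the initial estimator}
The trap is caused by the starting point, and it is easy to avoid.

\begin{thm}\label{thm3}
Replace $\al0$ by any fixed vector with no zero entry, and leave the rest of the scheme unchanged. Then the scheme is efficient from step $2$ for every sequence $s_n$ allowed by Assumption \ref{A3}.
\end{thm}

One more iteration lets the penalty exploit sparsity. Let $\hat\alpha_n^{\rm or}$ be the weighted least squares estimator that knows both the true weights and the support of $\alpha_0$.

\begin{cor}\label{cor}
Suppose that $(\Lambda_n)_{jj}\to\infty$ whenever $\alpha_{0j}=0$. Wherever Theorems \ref{thm1}, \ref{thm2} and \ref{thm3} give efficiency from step $k_n$, we have $J_n^{1/2}(\al k-\hat\alpha_n^{\rm or})=o_p(1)$ uniformly in $k_n+1\le k\le K_n$.
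\end{cor}

\section{Discussion and Concluding Remarks}\label{sec4}
In the experiment with normal errors in \cite[Section 4.1]{HM}, one has $s_n^2=14.41$. This gives $\vartheta_{100}\approx0.62$ and $\vartheta_{1000}\approx0.06$. Both values lie in the range where our theory predicts that one reweighting is insufficient and that further ones succeed. For $n=1000$, the reported mean squared errors of the non-zero mean coefficients at $k=0,2,5$ are $0.968$, $5.6\times10^{-4}$ and $1.59\times10^{-4}$. The comparison is only qualitative, since $p=q=20$ there and $\log\log n$ is small. We have run no new simulations.

Two questions remain open. First, we make no claim about the exact scheme beyond $K_n$ steps, where a single extremely small residual might eventually throw the iteration out of the trap. Second, our proofs use the independence of $X$ and $Z$, and the location of the threshold for $X=Z$ remains to be found.

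\appendix
\section{Auxiliary lemmas}
Throughout the proofs,
\[
s=s_n,\qquad M=\sqrt{2\log n},\qquad \ell=\sqrt{\log\log n},\qquad \eta=\frac{\log M}M,\qquad G_i=Z_i^Tb .
\]
Thus $s\asymp M$ and $G_i\sim N(0,1)$. On $\mathbb R^q$ we use $\langle v,v'\rangle=v^T\Sigma^Zv'$ and the associated norm $|v|$. For $h\in\mathbb R^p$ put $\tau(h)=s^{-1}\log(h^T\Sigma^Xh)$.

``W.h.p.'' means with probability tending to one. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\lesssim$, are non-random and independent of $n$ and $k$. W.h.p.\ $\max_i|G_i|\le M$ and $\max_i(\|X_i\|+\|Z_i\|)\lesssim M$. Bounds that hold for all diagonal penalties extend by continuity to infinite entries.

We work with the floored scheme. Lemma \ref{floor} transfers all conclusions to the exact one.

\subsection{The variance step}
Under a Gaussian design, least squares recovers a single index up to a scalar factor (Brillinger \cite{Br}). We need the value of that factor.

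\begin{lem}\label{var}
There is a non-random function $r=r_n:[-\infty,\infty)\to[0,s+1]$, with $|r'|\lesssim s$ and
\begin{equation}\label{r}
r(\tau)=s\bar\Phi(\tau)+O(\phi(\tau)+n^{-c}),
\end{equation}
that has the following property. Fix $B>0$. W.h.p., for all $\|\alpha\|\le n^B$ and all diagonal $P\succeq0$, the vector $\beta$ of the first $q$ entries of $(Z^{\ast T}Z^\ast+P)^{-1}Z^{\ast T}L_n(\alpha)$ satisfies
\[
|\beta|\le r(\tau)+O(n^{-1/4}),\qquad |\beta-r(\tau)b|\lesssim n^{-1/4}+\frac Mn\max_{j:\,b_j\ne0}P_{jj},
\]
where $\tau=\tau(\alpha-\alpha_0)$.
\end{lem}

\begin{proof}
Let $U\sim N(0,1)$ be independent of $\epsilon_1$, and put $g(t)=\E\log(e^{t/2}\epsilon_1-U)^2$. The Hilbert transform of $\phi$ is given by Dawson's integral, so
\[
g'(t)=\E\chi(e^{t/2}\epsilon_1),\qquad \chi(w)=we^{-w^2/2}\int_0^we^{u^2/2}du .
\]
We have $0\le\chi(w)\lesssim\min(1,w^2)$ and $|\chi(w)-1|\lesssim\min(1,w^{-2})$. Assumption \ref{A2} then gives $g'\ge0$ and $|g'(t)-1\{t>0\}|\lesssim e^{-|t|/2}$.

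Given $Z_1$, the mean of $\log(Y_1-X_1^T\alpha)^2$ is $s\tau+g(s(G_1-\tau))$. Gaussian integration by parts yields
\[
\E[Z_1\log(Y_1-X_1^T\alpha)^2]=r(\tau)\Sigma^Zb,\qquad r(\tau):=s\int g'(sy)\phi(\tau+y)\,dy,
\]
with $r(-\infty)=s$. Hence $r\ge0$, $|r'|\lesssim s$, and
\[
|r(\tau)-s\bar\Phi(\tau)|\lesssim s\int e^{-s|y|/2}\phi(\tau+y)\,dy .
\]
For $|\tau|\le s/4$ the right side is at most $8\phi(\tau)$, since $\phi(\tau+y)\le\phi(\tau)e^{|\tau y|}$. Otherwise it is at most $s(2\bar\Phi(s/8)+e^{-s^2/16})\lesssim n^{-c}$. This proves \eqref{r}. Since $s\Phi(\tau)\to\infty$ uniformly on bounded sets, \eqref{r} also gives $r\le s+1$ for large $n$.

Next restrict the summands of $Z^{\ast T}L_n(\alpha)$ to the events $\{\|Z_i\|\le CM,\ \|X_i\|+|\epsilon_i|\le n\}$, each of which fails with probability $O(n^{-2})$. The floor is active with probability $\lesssim\delta_n^{1/2}\E e^{-sG_1/2}=O(n^{-2})$. The unfloored summands have second moments at most $M^C$. By Cauchy--Schwarz, the restriction and the floor therefore change their means by $O(M^C/n)$.

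The restricted summands are $O(Mn^{1/8})$ and are $O(Mn\delta_n^{-1/2})$-Lipschitz in $\alpha$. A $\delta_n$-net of $\{\|\alpha\|\le n^B\}$ has $\exp(O(n^{1/8}))$ points. At each of them, Hoeffding's inequality bounds the probability that the average deviates by $n^{-1/4}$ by $C\exp(-cn^{1/4}/M^2)$. So w.h.p., uniformly in $\alpha$,
\[
n^{-1}Z^TL_n(\alpha)=r(\tau)\Sigma^Zb+O(n^{-1/4}),\qquad n^{-1}\mathbf 1_n^TL_n(\alpha)=O(M^C).
\]
Also $Z^{\ast T}Z^\ast/n=\diag(\Sigma^Z,1)+O(n^{-1/3})$ w.h.p., so the whole solution has norm $O(M^C)$. With $P'$ the leading $q\times q$ block of $P$, the first $q$ normal equations become
\[
(\Sigma^Z+P'/n)\beta=r(\tau)\Sigma^Zb+O(n^{-1/4}).
\]
Multiplying by $\beta^T$ gives the first bound. Subtracting $(\Sigma^Z+P'/n)r(\tau)b$ gives the second.
\end{proof}

We record two consequences. Since $\phi(\tau)\lesssim(1+\tau_+)\bar\Phi(\tau)$,
\begin{equation}\label{rr}
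r(\tau)=(1+o(1))s\bar\Phi(\tau)\quad\text{uniformly in }\tau\le2\ell .
\end{equation}
Also, if $|\beta|\le s+2$ then w.h.p.\ all weights $e^{-Z_i^T\beta}$ lie in $[n^{-C},n^C]$. By induction, for a suitable $B$, w.h.p.
\begin{equation}\label{apriori}
\|\al k\|\le n^B\quad\text{and}\quad|\be k|\le s+2\qquad\text{for all }k\ge0 .
\end{equation}
Thus Lemma \ref{var} applies at every step.

\subsection{The mean step}
Define
\[
Q(\beta)=\sum_ie^{-Z_i^T\beta}X_iX_i^T,\qquad V(\beta)=\sum_ie^{sG_i/2-Z_i^T\beta}X_i\epsilon_i,\qquad W_\pm=\sum_ie^{\pm sG_i}.
\]
The free energy of the random energy model is
\[
F(u)=\max_{|g|\le M}\Big\{\frac{M^2-g^2}2+ug\Big\}=\frac{M^2+u^2-(|u|-M)_+^2}2 .
\]
It is even, $M$-Lipschitz and increasing on $[0,\infty)$, with $F(0)=\log n$.

\begin{lem}\label{mean}
W.h.p., $\log W_\pm=F(s)+O(\log M)$, and the following hold for all $r\in[0,s+1]$ and $|\beta-rb|\le n^{-1/6}$:
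\begin{align*}
M^{-C}I\preceq e^{-F(r)}Q(\beta)&\preceq M^CI,& \|\nabla Q(\beta)\|&\le M^Ce^{F(r)},\\
M^{-C}\le e^{-F(s-2r)/2}\|V(\beta)\|&\le M^C,& \|\nabla V(\beta)\|&\le M^Ce^{F(s-2r)/2}.
\end{align*}
\end{lem}

\begin{proof}
Cut $[-M,M]$ into $O(M^2)$ intervals of length $\asymp1/M$. The expected number of $G_i$ in the interval containing $g$ is $N_g\asymp M^{-1}e^{(M^2-g^2)/2}$. By Markov's inequality, w.h.p.\ every count is at most $M^3N_g$.

If $|g|\le M-5\eta$, then $N_g\gtrsim M^4$. By Chebyshev's inequality, w.h.p.\ the observations in every such interval satisfy $\sum X_iX_i^T\succeq cN_gI$ and $\sum\min(\epsilon_i^2,1)\ge cN_g$. For $|u|\lesssim M$, restricting the maximum that defines $F(u)$ to these $g$ changes it by $O(\log M)$. Hence, uniformly in such $u$,
\[
\log\sum_ie^{uG_i}=F(u)+O(\log M),
\]
and both $\sum_ie^{uG_i}\epsilon_i^2$ and $\lambda_{\min}(\sum_ie^{uG_i}X_iX_i^T)$ are at least $M^{-C}e^{F(u)}$. Since $e^{-Z_i^T\beta}\asymp e^{-rG_i}$ when $|\beta-rb|\le1/M$, the claims on $W_\pm$ and $Q$ follow.

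Cover the relevant $\beta$ by $O(M^2)$ balls of radius $1/M$ with centres $rb$. On each ball, $V$ and its derivatives up to order $q+1$ have second moments at most $M^Ce^{F(s-2r)}$, conditionally on $Z$. The Sobolev embedding $H^{q+1}\subset C^1$ and Markov's inequality give the upper bounds on $V$ and $\nabla V$. A similar use of Sobolev's inequality appears in \cite[Appendix B]{HM}.

For the lower bound, take a grid of values $r$ with mesh $M^{-C_1}$. Given $(Z,\epsilon)$, the vector $V(rb)$ is centred normal with covariance $\Sigma^X\sum_ie^{(s-2r)G_i}\epsilon_i^2$. Within distance $2M^{-C_1}$ of $rb$, it varies by at most $M^{C-C_1}e^{F(s-2r)/2}$. As $p\ge2$, the conditional probability that $\|V(rb)\|$ is below twice this amount is at most $M^{C'-2C_1}$, where $C'$ does not depend on $C_1$. There are $O(M^{C_1+1})$ grid points, so it suffices to take $C_1$ large.
\end{proof}

Near $0$ and $\beta_0$ we need estimates without powers of $M$.

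\begin{lem}\label{local}
There is a non-random $m\in[0,M]$ such that, for any $\rho_n\to0$ and uniformly in $|v|\le\rho_n$,
\begin{align*}
V(v)&=e^{-m\langle b,v\rangle}\{V(0)+o_p(W_+^{1/2})\},& Q(v)&=n\{\Sigma^X+o_p(1)\},\\
V(\beta_0+v)&=e^{m\langle b,v\rangle}\{V(\beta_0)+o_p(W_-^{1/2})\},& Q(\beta_0+v)&=e^{m\langle b,v\rangle}\{J_n+o_p(W_-)\}.
\end{align*}
The eigenvalues of $J_n/W_-$, and the moduli of the entries of $W_+^{-1/2}(\Sigma^X)^{-1}V(0)$, are bounded away from $0$ and $\infty$ in probability.
\end{lem}

\begin{proof}
The claim on $Q(v)$ follows from the law of large numbers. Define $m_0\le M$ by $n\bar\Phi(m_0)=1$, and put $m=\min(s,m_0)$. The $p$ largest $G_i$ are $m_0+O_p(1/M)$, so $e^{sm_0}=O_p(W_+)$.

The sum $\sum_ie^{sG_i}1\{G_i\le m_0\}$ has mean $\mu=ne^{s^2/2}\Phi(m_0-s)$ and variance at most $e^{sm_0}\mu$. Thus $\mu\le W_++O_p(\sqrt{W_+\mu})$, which gives $\mu=O_p(W_+)$. With $\zeta_i=Z_i-m\Sigma^Zb$, we claim that
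\begin{equation}\label{gibbs}
\sum_ie^{sG_i+\|\zeta_i\|}=O_p(W_+).
\end{equation}
If $s\le m_0$, the left side has mean $ne^{s^2/2}\E e^{\|Z_1\|}\lesssim\mu$. Now let $s>m_0$, and recall that $Z_i-G_i\Sigma^Zb$ is independent of $G_i$. The terms with $G_i\le m_0$ have total mean $\lesssim\mu$, because after tilting by $e^{sG_i}$ the density of $m_0-G_i$ on $[0,\infty)$ is proportional to $e^{-y^2/2-(s-m_0)y}$. The other terms sum to $O_p(W_+)$, as one sees by conditioning on the $G_i$ and using $\max_iG_i-m_0=o_p(1)$. This proves \eqref{gibbs}.

By \eqref{gibbs}, on $\|v\|\le1/4$ the derivatives up to order $q+1$ of
\[
W_+^{-1/2}e^{m\langle b,v\rangle}V(v)=W_+^{-1/2}\sum_ie^{sG_i/2-\zeta_i^Tv}X_i\epsilon_i
\]
have second moments, conditionally on $Z$, that are uniformly $O_p(1)$. By Sobolev's embedding this function has Lipschitz constant $O_p(1)$, which gives the expansion of $V(v)$. Replacing $Z_i$ by $-Z_i$ gives that of $V(\beta_0+v)$. The expansion of $Q(\beta_0+v)$ follows from the same version of \eqref{gibbs} by bounding the gradient term by term.

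The upper bounds in the last assertion follow by taking expectations given $Z$. For the lower bounds we use a consequence of Markov's inequality. A weighted average of i.i.d.\ positive variables $\xi_j$, with weights independent of them, is below $t/2$ with probability at most $2\PP(\xi_1<t)$. Taking $\xi_j=\epsilon_j^2$ handles the conditionally normal vector $V(0)$.

For $J_n$, order the weights $e^{-sG_i}/W_-$ as $\pi_1\ge\dots\ge\pi_n$. Let $\xi_j$ be the least eigenvalue of $\sum X_iX_i^T$ over the $j$th block of $p$ consecutive observations in this order. Then $\lambda_{\min}(J_n/W_-)\ge\sum_j\pi_{jp}\xi_j$, and
\[
\sum_j\pi_{jp}\ge\frac1p\sum_{i\ge p}\pi_i\ge\frac{\pi_p}{p^2\pi_1}.
\]
Since $\pi_1/\pi_p=O_p(1)$, the same fact applies.
\end{proof}

\subsection{Removing the floor}
\begin{lem}\label{floor}
W.h.p.\ the exact and floored schemes coincide for all $k\le\log n/(\log\log n)^2$. The same holds if $\al0$ is a fixed vector.
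\end{lem}

\begin{proof}
Put $t_k=(\log n)^{4k+5}$ for $k\ge-1$. In the stated range, $t_k=n^{o(1)}$. Let $\mathcal E$ be the event that \eqref{apriori} holds, that $X^TX\succeq I$ and $Z^{\ast T}Z^\ast\succeq I$, and that $\|X_l\|,|Y_l|\le n^B$ and $\|Z_l\|\le CM$ for all $l$. It holds w.h.p.

Fix $k$ and $i$, and write $R=Y_i-X_i^T\al k$. Let $\mathcal B\subset\mathcal E$ be the event that all residuals before step $k$ have modulus at least $e^{-t_{k-1}}$, while $|R|<e^{-t_k}$. By a union bound it suffices to show $\PP(\mathcal B)\lesssim n^{-2}$. Set
\[
u=t_{k-1}\log n,\qquad w=u(\log n)^2,\qquad\text{so that }t_k=w\log n .
\]
On $\mathcal B$ the floor has not been used in computing $R$. By \eqref{Aform} and Assumption \ref{A4}, each of the at most $2k+1$ updates leading to $R$ has first and second derivatives bounded by $e^{Ct_{k-1}}$, within distance $e^{-Ct_{k-1}}$ of its actual argument. As $k=o(\log n)$, the chain rule bounds the first two derivatives of $Y\mapsto R$ by $e^u$ within distance $e^{-u}$ of the actual $Y$. We split $\mathcal B$ into two parts.

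\emph{Case 1: $|\partial R/\partial Y_l|>e^{-w}$ for some $l$.} Fix $l$ and all data except $Y_l$. Cut $[-n^B,n^B]$ into $O(n^Be^{u+w})$ intervals of length at most $e^{-u-w}/2$. If an interval meets the event, then $R$ is monotone on it, with slope at least $e^{-w}/2$ in modulus. The event therefore occupies length at most $4e^{w-t_k}$ in that interval. The conditional density of $Y_l$ is at most $n^C$. Summing over intervals and over $l$ gives probability at most $n^Ce^{3w-t_k}\le n^{-2}$.

\emph{Case 2: $|\partial R/\partial Y_l|\le e^{-w}$ for all $l$.} The response $Y_l$ enters each update directly only through the $l$th summand of $X^TD_n^{-2}Y$ or of $Z^{\ast T}L_n$. Put $\xi_l=(X_l,Z_l,Y_l)$ and $\be{-1}=0$. The chain rule gives $\partial R/\partial Y_l=1\{l=i\}-H(\xi_l)$, where
\[
H(x,z,y)=\sum_{j=0}^ke^{-z^T\be{j-1}}x^Ta_j+\sum_{j=0}^{k-1}\frac{(z^T,1)a_j'}{y-x^T\al j}.
\]
The vectors $a_j,a_j'$ do not depend on $l$ and have norm at most $e^u$. The entire function $f=H\prod_{j<k}(y-x^T\al j)$ thus satisfies
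\[
|f(\xi_i)|\ge e^{-u},\qquad |f(\xi_l)|\le e^{u-w}\quad(l\ne i).
\]
We show that a random sample is very unlikely to admit such a function.

Divide $x,y$ by $2n^B$ and $z$ by $2CM$, so that all $\xi_l$ lie in the real unit ball $\mathbb B$. Consider all functions of the above form whose $O(k+1)$ parameters obey the stated bounds and \eqref{apriori}. On the complex ball of radius $12$ they are bounded by $e^{2u}$ and are $e^{2u}$-Lipschitz in the parameters. Take a non-random net of parameters with mesh $e^{-u-w}$. It has $\exp(n^{o(1)})$ elements, and in Case 2 one of them satisfies
\begin{equation}\label{net}
\max_{\mathbb B}|f|\ge e^{-2u},\qquad |f(\xi_l)|\le2e^{u-w}\quad(l\ne i).
\end{equation}

We use Cartan's estimate \cite[Lecture 11]{Levin}. Let $g$ be analytic on $|z|\le2e\rho$, with $|g(0)|=1$ and $|g|\le A$. Then for small $t>0$ we have $\log|g(z)|\ge-\log(15e^3/t)\log A$ on $|z|\le\rho$, outside discs whose radii sum to at most $t\rho$.

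Fix a net element with the first property in \eqref{net}, and normalize it at a point of $\mathbb B$ where $|f|$ is largest. Apply the estimate on each line through this point, with $\rho=2$, $A=e^{4u}$ and $t=15e^{3-w/(5u)}$. In polar coordinates this shows that $\{|f|\le2e^{u-w}\}\cap\mathbb B$ has volume $\lesssim e^{-(\log n)^2/5}$. The rescaled $\xi_l$ are independent and have density at most $n^C$ on $\mathbb B$, so each falls in this set with probability at most $1/2$. Case 2 therefore has probability at most $\exp(n^{o(1)})2^{1-n}$.
\end{proof}

\section{Proof of Theorems \ref{thm1}(b) and \ref{thm2}(c)}
From now on, for $k\ge0$ write
\[
h_k=\al k-\alpha_0,\qquad\tau_k=\tau(h_k),\qquad r_k=r(\tau_k),\qquad P_k=\Lambda_nT(\al k).
\]
To include the initial ridge step, put $\be{-1}=0$, $r_{-1}=0$ and $P_{-1}=\Psi_n$. Then
\begin{equation}\label{h}
h_{k+1}=\big(Q(\be k)+P_k\big)^{-1}\big(V(\be k)-P_k\alpha_0\big),\qquad k\ge-1 .
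\end{equation}
For fixed $x\in\mathbb R$, let
\[
d=\sqrt{\log\log n+x},\qquad \kappa=2M\phi(d)=2e^{-x/2}/\sqrt\pi .
\]

Assume $s\ge M+d$, and put $y_k=2d|\be k|$. Consider any $k\ge-1$ with $y_k\le\sqrt d$ and $\|P_k\|\lesssim\sqrt n$. By Lemma \ref{mean}, $W_+\ge M^{-C}e^{sM}\ge n^{2-o(1)}$, so both penalty terms in \eqref{h} are negligible. Lemma \ref{local} gives, uniformly in such $k$,
\[
h_{k+1}=n^{-1}W_+^{1/2}e^{-m\langle b,\be k\rangle}\big\{W_+^{-1/2}(\Sigma^X)^{-1}V(0)+o_p(1)\big\}.
\]
Hence w.h.p., for all such $k$ and every coordinate $j$,
\[
s^{-1}\log h_{k+1,j}^2\ge\frac{M(s-M)}s-\frac{y_k}d-O(\eta)\ge d-\frac{y_k}d-O(\eta).
\]
The last inequality holds because $M(s-M)/s$ increases with $s$. Thus every entry of $\al{k+1}$ diverges, $\|P_{k+1}\|\le\sqrt n$, and $\tau_{k+1}$ obeys the same lower bounds.

If $s\le M+2d$, we combine Lemma \ref{var} with $\bar\Phi(t)\le\phi(t)/t$ and $\phi(d-t)\le\phi(d)e^{dt}$ to obtain
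\begin{equation}\label{up}
y_{k+1}\le(\kappa+o(1))e^{y_k}.
\end{equation}
If $s>M+2d$, then $\tau_{k+1}\ge2d-o(1)$ and $y_{k+1}=o(1)$, so \eqref{up} holds again.

If $x>x_c$, then $e\kappa<1$. Starting from $y_{-1}=0$, induction gives $y_k\le1$ for all $k$. This proves Theorem \ref{thm1}(b).

For general $x$, \eqref{up} gives $y_{k+1}+C\le\exp(y_k+C)$ for a large constant $C$. Since $\log^\ast\sqrt d=\log^\ast n-O(1)$, we have $y_k\le\sqrt d$ for all $k\le\log^\ast n-O(1)$. This proves Theorem \ref{thm2}(c).\qed

\section{Proof of the remaining statements}
\subsection{Regular steps}
Fix a large constant $C_0$. Call step $k$ \emph{regular} if
\[
\text{(i)}\ \ |\be k-r_kb|\le C_0n^{-1/4},\qquad\qquad\text{(ii)}\ \ \|P_k\alpha_0\|\le C_0\sqrt n .
\]
Step $-1$ is regular. By Lemma \ref{var}, (i) holds at step $0$. It passes from $k$ to $k+1$ whenever $r_k\ge1/M$, since the penalties in \eqref{upb} on the support of $b$ are then $O(M^2\sqrt n)$. Condition (ii) holds if $\|h_k\|\le a$, where $a$ is half the smallest non-zero $|\alpha_{0j}|$, and $a=1$ if $\alpha_0=0$.

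At a regular step, \eqref{h} and Lemma \ref{mean} give
\begin{equation}\label{rec}
s\tau_{k+1}\le F(s-2r_k)-2F(r_k)+O(\log M).
\end{equation}
If also $\|P_k\|\lesssim\sqrt n$ and $\|P_k\alpha_0\|\le\|V(\be k)\|/2$, then \eqref{rec} holds with equality.

\begin{lem}\label{absorb}
W.h.p.\ the following hold, uniformly in $k\ge0$.
\begin{enumerate}
\item[(a)] If step $k$ is regular and $r_k\ge s/3$, then every step $j>k$ is regular, with $\tau_j\le-cM$ and $|\be j-\beta_0|\lesssim n^{-c}$.
\item[(b)] Fix $\theta>0$. If (i) holds at step $k$ and $\tau_k\le-(1+\theta)\ell$, then the scheme is efficient from step $k+1$, and Corollary \ref{cor} holds with $k_n=k+1$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Here $|s-2r_k|\le r_k+1$, so \eqref{rec} gives $s\tau_{k+1}\le-F(r_k)+O(M)\le-M^2/3$. Thus step $k+1$ is regular, and $r_{k+1}=s+O(n^{-c})$ by \eqref{r}. The claim follows by induction.

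(b) We have $h_k=o(1)$, and $r_k=s+o(1)$ by \eqref{r}. Together with (a), this shows that $h_j$ and $v_j=\be j-\beta_0$ tend to zero uniformly in $j\ge k$. Put $P_j'=e^{-m\langle b,v_j\rangle}P_j$. On the support of $\alpha_0$, its entries are at most $n^{1/2-4\nu+o(1)}=o(W_-^{1/2})$. By \eqref{h} and Lemma \ref{local},
\begin{equation}\label{lin}
J_n^{1/2}h_{j+1}=J_n^{1/2}(J_n+P_j')^{-1}V(\beta_0)+o_p(1)
\end{equation}
uniformly in $j\ge k$. Efficiency follows because $V(\beta_0)=J_n(\hat\alpha_n-\alpha_0)$ and $\|J_n^{1/2}(J_n+P'_j)^{-1}J_n^{1/2}\|\le1$.

Uniformly in $j\ge k+1$, we now have $\|h_j\|^2=O_p(1/W_-)$ and $m\langle b,v_j\rangle=o(1)$. Under the hypothesis of Corollary \ref{cor}, the diagonal entries of $P_j'/W_-$ therefore tend in probability to $0$ on the support of $\alpha_0$ and to $\infty$ off it. Block inversion in \eqref{lin} gives the corollary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
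Step $0$ is regular and $\tau_0\le C/M$, so $r_0\ge s/3$. Apply Lemma \ref{absorb}(a) with $k=0$, and then part (b) with $k=1$.
\end{proof}

\subsection{The ridge start}
We return to the ridge initial estimator and assume $s\le M+d$ for some fixed $x$. For $r\in[0,s+1]$, the formula for $F$ gives
\begin{equation}\label{quad}
F(s-2r)-2F(r)=-F(s)+(s-r)^2+O(\log M).
\end{equation}
Since $(s^2-M^2)/(2s)\le s-M$, at a regular step \eqref{rec} becomes
\begin{equation}\label{rec2}
\tau_{k+1}\le s-M-r_k(2-r_k/s)+O(\eta).
\end{equation}
In particular $\tau_{k+1}\le d+O(\eta)$, so $r_{k+1}\gtrsim1/d$ by \eqref{rr}. Thus (i) holds at any step whose predecessors are all regular. For (ii), we must rule out that a large error accidentally cancels a non-zero entry of $\alpha_0$.

\begin{lem}\label{reg}
W.h.p.\ all steps $k\le\ell$ are regular. If $s\ge M-\ell$, then also $\|P_0\|\le n^{1/2-2\nu}$ w.h.p.
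\end{lem}

\begin{proof}
Define an auxiliary sequence by
\[
\bar r_{-1}=0,\qquad \bar h_k=Q(\bar r_{k-1}b)^{-1}V(\bar r_{k-1}b),\qquad\bar r_k=r(\tau(\bar h_k)).
\]
Applying one rotation to all $(\Sigma^X)^{-1/2}X_i$ applies the same rotation to every $(\Sigma^X)^{1/2}\bar h_k$. Given its length, the latter vector therefore has a uniform direction. As $p\ge2$, a fixed non-zero linear form of a uniform unit vector falls in an interval of length $t$ with probability $O(\sqrt t)$. So with probability $1-O(\ell n^{-\nu/4})$, for every $k\le\ell$,
\begin{equation}\label{anti}
\|\bar h_k\|\ge n^{-\nu/2}\quad\Longrightarrow\quad\min_j|\alpha_{0j}+\bar h_{kj}|\ge2n^{-\nu}.
\end{equation}

Put $\Delta_k=\|h_k-\bar h_k\|$ and $\Delta_{-1}=0$. Suppose that the steps before $k$ are regular, $\Delta_k\le n^{-1/5}$ and $\|h_k\|>a$. By \eqref{anti}, $\|P_k\|\le n^{1/2-2\nu}$, so step $k$ is regular. Moreover, $|r'|\lesssim s$ gives $|\be k-\bar r_kb|\lesssim\Delta_k+n^{-1/4}$.

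By Lemma \ref{mean} and \eqref{quad}, the function $Q^{-1}V$ and its gradient are at most $M^Ce^{sd/2}\le e^{2M\ell/3}$ within distance $n^{-1/6}$ of $\bar r_kb$. The penalty changes $h_{k+1}$ by
\[
-(Q+P_k)^{-1}P_k(\alpha_0+Q^{-1}V)=O(n^{-1/2+o(1)}).
\]
Therefore $\Delta_{k+1}\le e^{M\ell}(\Delta_k+n^{-1/4})$, and this also holds for $k=-1$.

Since $M\ell^2=o(\log n)$, induction gives $\Delta_k\le n^{-1/4+o(1)}$ and regularity for $k\le\ell$, up to the first step with $\|h_k\|\le a$. That step is regular and has $r_k\ge s/3$, so Lemma \ref{absorb}(a) covers all later ones.

Finally, if $s\ge M-\ell$, then $\|\bar h_0\|=n^{o(1)}$ by Lemma \ref{mean}. The bound on $P_0$ follows from \eqref{anti} and $\Delta_0\le n^{-1/5}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}(a) and (b)]
By \eqref{rec2}, $\tau_0\le s-M+O(\eta)$. Part (a) follows from Lemma \ref{absorb}(b) with $k=0$.

Suppose $s-M\le(1-\theta)\ell$ with $\theta\in(0,1)$. By \eqref{rr}, $r_0\ge M^{1-(1-\theta)^2-o(1)}\ge M^\theta$. Lemma \ref{reg} and \eqref{rec2} give $\tau_1\le\ell-M^\theta/2\le-2\ell$. By Lemma \ref{absorb}(b), the scheme is efficient from step $2$.

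Suppose also that $s-M\ge-(1-\theta)\ell$. Equality holds in \eqref{rec} for $k=-1$, because $\|V(0)\|\ge n^{1/2+c}$. It holds for $k=0$ as well, because $\|P_0\|\le n^{1/2-2\nu}$ and $\|V(\be0)\|\ge M^{-C}\sqrt n$. The first equality gives $\tau_0=s-M+O(\eta)$, so that $s-r_0=s\Phi(\tau_0)+O(1)\ge M^\theta$. The second, together with \eqref{quad} and $J_n\succeq M^{-C}e^{F(s)}I$, gives
\[
\log\|J_n^{1/2}h_1\|^2\ge M^{2\theta}-O(\log M)\to\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(a)]
By Theorem \ref{thm2}(b) we need only treat those $n$ with $M\le s\le M+d$. Now $\kappa>1/e$, and we fix $\kappa_1\in(1/e,\kappa)$. Put $y_k=\min(2dr_k,d^2)$. For $k\le\ell$, Lemma \ref{reg} and \eqref{rec2} give
\[
\tau_{k+1}\le d-y_k/d+O(\eta).
\]
For $t\ge0$ we have $\bar\Phi(d-t)=\int_d^\infty\phi(u)e^{ut-t^2/2}du\ge\bar\Phi(d)e^{dt-t^2/2}$. By \eqref{rr} and $d\bar\Phi(d)\sim\phi(d)$, it follows that
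\[
y_{k+1}\ge\min\Big\{d^2,\ \kappa_1\exp\Big(y_k-\frac{y_k^2}{2d^2}\Big)\Big\}.
\]
Since $\kappa_1e^y-y\ge1+\log\kappa_1>0$, the sequence exceeds any fixed level after a bounded number of steps. The exponent is always at least $y_k/2$, so above a sufficiently high fixed level we have $y_{k+1}/4\ge\min\{d^2/4,e^{y_k/4}\}$.

Hence $y_k=d^2$ for some $k\le\log^\ast n+O(1)$, which is smaller than $\ell-2$ for large $n$. Then $\tau_{k+1}\le O(\eta)$ and $r_{k+1}\ge s/3$. By Lemma \ref{absorb}, the scheme is efficient from step $k+3$.
\end{proof}

Every efficiency statement was obtained through Lemma \ref{absorb}(b), so Corollary \ref{cor} is proved as well.

\end{document}
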